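# The Additive Price of Delay in Episodic Reinforcement Learning Is Exponential in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Every stochastic bandit algorithm can be adapted to delayed feedback at an additive cost of roughly one expected delay per arm. Howson, Pike-Burke and Filippi gave a counterpart for optimistic algorithms in episodic reinforcement learning. Their lazy updating scheme multiplies a regret bound by $1+1/\alpha$ and adds a term of order $\alpha H^2SA\,\mathbb E[\tau]$. We ask how far such a guarantee can be improved if it is to hold for every base algorithm. With stochastic rewards in $[0,1]$, we show that a purely additive penalty must be of order at least $HA^{H-1}\mathbb E[\tau]$, whatever the delay distribution. If a factor $1+1/\alpha$ is allowed and the delay equals $d$, the penalty is still $\widetilde\Omega(\alpha H^2SA\sqrt d)$, which matches the dependence of lazy updating on $\alpha$, $H$, $S$ and $A$. With known rewards, a purely additive penalty is $\Omega(H^2SA\,\mathbb E[\tau])$. The bounds are information-theoretic and apply to every delayed learner.

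## 1 Introduction

Many algorithms for episodic reinforcement learning (RL) assume that each trajectory is observed before the next episode starts. When reports arrive late, it is natural to keep the algorithm and wrap it in a meta-algorithm. An ideal wrapper would preserve the regret of the base algorithm on every environment, up to a small additive penalty.

Such a wrapper exists for bandits. It stores rewards in one queue per arm and runs the base algorithm on the queues. Howson et al. (2021) point out an obstacle to doing this in RL, and propose active and lazy updating instead. Their analysis covers optimistic model-based algorithms, and their bound for lazy updating trades a multiplicative loss against an additive one.

This leaves open whether a better wrapper could give RL the same guarantee as bandits. We prove that none can.

### 1.1 Related Work

The queuing technique is due to Joulani et al. (2013); see also Mandel et al. (2015). It preserves the regret of an arbitrary base algorithm with a factor of exactly one, for arbitrary bounded reward distributions.

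For RL, Lancewicki et al. (2022) obtain a penalty of $H^2S\tau_{\max}$ through explicit exploration. Howson et al. (2021, Theorem 2) show that lazy updating of an optimistic algorithm satisfies
$$\mathfrak R_K\lesssim\Big(1+\frac1\alpha\Big)\hat{\mathfrak R}_K(\mathrm{Base})+\frac{H^2SA\,\mathbb E[\tau]}{\log(1+1/\alpha)},\tag{1}$$
where $\hat{\mathfrak R}_K(\mathrm{Base})$ bounds the regret under immediate feedback. Yang et al. (2023) give a reduction for base algorithms that use few batches. Applied to the algorithm of Zhang et al. (2022), it reduces the delay term in the worst-case regret to $\widetilde O(H^2\mathbb E[\tau])$ for subexponential delays.

The lower bounds we know of concern a particular algorithm or the worst case over all environments. Lancewicki et al. (2021) show that UCB loses $\Omega(Ad)$ under a constant delay $d$. Zhang et al. (2022) show that $\Omega(H/\log_AK)$ batches are needed in RL. Neither result excludes a general wrapper with a polynomial additive penalty.

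Our construction borrows several ideas. The branching gadget follows Domingues et al. (2021), and Lemma 1 is a stopped version of the argument of Auer et al. (2002). Costly actions that reveal the best arm appear in Russo and Van Roy (2018). We combine these with pointer chasing (Nisan and Wigderson, 1993) and threshold secret sharing (Shamir, 1979).

### 1.2 Contributions

We first show that a purely additive penalty must be exponential in the horizon (Theorem 1). This holds for a delay of a single episode, and even when only the rewards are delayed. For a bounded number of states, it matches the penalty $A^{O(H)}$ obtained by treating every policy as an arm.

We then show that a trade-off like (1) is unavoidable. Reducing the multiplicative factor to $1+1/\alpha$ forces an additive term that is linear in $\alpha H^2SA$, up to a logarithm (Theorem 2). As a consequence, the price of delay grows at least like $K^{1/4}$, up to a logarithm, over an exponentially long range of $K$.

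Finally, for known deterministic rewards, we show that a purely additive penalty is at least of order $H^2SA\,\mathbb E[\tau]$ (Theorem 3).

## 2 Preliminaries

We consider episodic MDPs with $S$ states, $A\ge2$ actions, horizon $H$, step-dependent transitions and a fixed initial state. Rewards lie in $[0,1]$ and are drawn independently from a distribution attached to each state-action-step triple. In each of $K$ episodes, the learner selects a deterministic policy $\pi_t:\mathcal S\times[H]\to\mathcal A$, possibly at random. Its expected regret on $M$ is
$$\mathfrak R_K(\mathrm{Alg},M)=\mathbb E\sum_{t=1}^K\big(V_1^*-V_1^{\pi_t}\big).$$
The trajectory and rewards of episode $t$ can be used from episode $t+\tau_t+1$ onwards. We write $x\wedge y=\min\{x,y\}$, and $c,C$ denote positive universal constants.

### 2.1 The Penalty of a Meta-Algorithm

Fix $S,A,H$ and the delay distribution. For $\eta\ge0$, let $\mathrm{Pen}_\eta(K)$ be the infimum of all $\Gamma$ with the following property. For every immediate-feedback algorithm Base, there is a delayed-feedback algorithm Alg such that
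$$\mathfrak R_K(\mathrm{Alg},M)\le(1+\eta)\,\mathfrak R_K(\mathrm{Base},M)+\Gamma\qquad\text{for all }M.$$
Alg may depend on Base and on the delay distribution in any way. A lower bound on $\mathrm{Pen}_\eta$ therefore applies to all meta-algorithms.

For $m$ actions with i.i.d. feedback and gaps at most $H$, the queuing technique has penalty at most $mH(2\mathbb E[\tau]+3\log K+1)$ (Joulani et al., 2013, Lemma 2 and Theorem 6). Taking the policies as actions gives
$$\mathrm{Pen}_0(K)\le HA^{HS}\big(2\mathbb E[\tau]+3\log K+1\big).\tag{2}$$

### 2.2 A Family of Hard Environments

A *selector* is a deterministic block of $h$ steps in which the policy picks exactly one of several designated triples, called choices. It consists of parallel lanes. In each lane, action 1 continues along the lane and every other action is a choice. At the last step, all actions are choices. After a choice, the process waits in an exit state until the block ends.

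A single lane offers $h(A-1)+1$ choices. Now let $g=\lceil\log_AS\rceil$ and $h\ge2g$. Spending the first $g$ steps on a tree that leads to $\lfloor S/4\rfloor$ lanes gives at least $hSA/32$ choices. To obtain fewer options, we give several choices the same label.

Let $S\ge8$, $H\geq 5$ and $L=\lfloor(H-1)/4\rfloor$. The environment hides a *secret* $\theta=(\theta_1,\theta_2)\in\mathbb Z_B^2$. Its parameters are $p\in(0,1)$, $\Delta\in(0,1/2]$ and $\gamma,\epsilon\in(0,1/10]$. The first step pays nothing. Action 1 starts a *probe*, and any other action starts a *play*.

**Plays.** A selector of $L$ steps picks an arm $a\in\mathbb Z_B$. This leads to a good state with probability $\frac12+\gamma\mathbf 1\{a=\theta_1\}$ and to a bad state otherwise. The good state pays 1 in each of the next $L$ steps. The two states then merge, and the construction is repeated with an arm $a'$, the secret $\theta_2$ and the gap $\epsilon$. All other rewards are zero. The regret of a play is
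$$L\gamma\mathbf 1\{a\ne\theta_1\}+L\epsilon\mathbf 1\{a'\ne\theta_2\}.$$

**Probes.** With probability $p$, a probe enters a gadget called the *vault*, and we call the episode a *visit*. Otherwise it idles in a separate state. Every triple after the first step of a probe has mean reward
$$\bar r=\frac{L(1+\gamma+\epsilon-\Delta)}{H-1}\in\Big[\frac1{16},\frac3{10}\Big].$$
Every probe therefore has regret $L\Delta$.

If the vault consists of selectors with a single exit state, the environment uses at most $2\lfloor S/4\rfloor+4\le S$ states per step.

The vault will reveal $\theta$ after $n$ well-chosen visits. The second bandit makes it expensive to ignore the vault, and the first makes it expensive to wait between probes. Both facts follow from one lemma.

**Lemma 1.** *Let $N\ge B\ge16$ and $\gamma=\frac1{10}\sqrt{B/N}$. Consider $B$ Bernoulli arms with mean $\frac12$, except for a uniformly random arm with mean $\frac12+\gamma$. If an algorithm stops adaptively after $\Lambda\le N$ pulls, its expected number of suboptimal pulls is at least $\frac12\mathbb E[\Lambda]$.*

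*Proof.* See Appendix A.1. ∎

## 3 Delayed Feedback

**Assumption 1.** The delays are i.i.d. non-negative integers, independent of everything else. We fix an integer $D\ge1$ such that $\mu:=\mathbb E[\tau\wedge D]>0$.

A vault is a random gadget with a hidden *route* $w$ and an independent, uniform secret $\theta$. In each visit, the policy selects some *cells* and the vault returns *outputs*. A rule that depends only on $w$ and the selected cells specifies three things:

- the visit at which the vault *opens*, which is never earlier than the $n$-th;
- whether each visit, up to and including the opening one, is a *success* or a *miss*;
- a *waste* $Y\ge0$, which on opening equals the number of visits minus $n$.

Let $V$ and $Z$ be the numbers of visits and misses. We evaluate $V$, $Z$ and $Y$ when the vault opens, or after episode $K$ if it stays closed.

**Assumption 2 ($(n,b)$-vault).** The following hold. In (c) and (d), visits are selected by any adaptive rule that learns about the vault only through its outputs.

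(a) With immediate feedback, $\theta$ can be recovered from $n$ visits. The failure probability can be made arbitrarily small, uniformly over realisations of the vault.

(b) For every $w$ and every fixed sequence of visits that leaves the vault closed, the law of the outputs given $(w,\theta)$ does not depend on $\theta$.

(c) Suppose that one of the first $n-1$ visits is a success preceded by fewer than $b$ misses, and that the next visit is selected without using its outputs. Conditionally on everything so far except those outputs, the next visit is a miss with probability at least $\frac12$.

(d) $\mathbb E[Y\wedge b]\ge\frac12\mathbb E[Z\wedge b]$.

### 3.1 Bounding the Wasted Episodes

After a success, the learner keeps acting on old information until the report arrives. The next lemma shows that each success costs a constant fraction of $\mu$ wasted probes.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold, with $n\ge\max\{8,2b\}$ and $B\ge16$. Put $\rho=pD$ and $N=\lfloor n\mu/(32\rho)\rfloor$. Assume that*
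$$pD\le\tfrac12,\qquad np\mu\le b,\qquad N\ge\max\{D,B\},\qquad(\Delta n\mu)^2\le BN,\tag{3}$$
$$K\ge2^{14}\max\Big\{\frac{\Delta^2n^2}{p^2B},\ \frac np,\ \frac1{p^2\mu}\Big\}.\tag{4}$$
*Then*
$$\mathrm{Pen}_\eta(K)\ge\frac{L\Delta n\mu}{640}\qquad\text{for all }0\le\eta\le\frac{p\mu}{1280}.$$
*If only the rewards are delayed and the vault's outputs are rewards, the same statement holds with $\rho=1$.*

*Proof.* The base algorithm probes until it has made $n$ visits and then acts optimally, at a cost of about $L\Delta n/p$. A delayed learner spends about $n\mu$ episodes unaware of its latest success. It cannot tell which episodes these are. It must therefore either probe in many of them, which wastes visits, or play very often, which is costly by Lemma 1. The full proof is in Appendix A.2. ∎

## 4 Lower Bounds for Meta-Algorithms

It remains to build vaults with $n$ as large as possible. In a bandit, a sample drawn too early is used the next time its arm is needed, so each arm causes waste only once. In an MDP, a visit samples many cells together. Leftover samples save a visit only if they cover all the cells needed next.

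### 4.1 Stochastic Rewards

The vault has $k$ selectors in series, each offering $W$ cells. A visit selects one cell $(j,x)$, with $x\in\mathbb Z_W$, in each selector $j\in[k]$.

**Route.** The route consists of pointers $w_1=0$ and independent uniform $w_2,\dots,w_n\in\mathbb Z_W^k$. Put $w_{n+1}=\theta$. A *slot* is a triple $(j,x,m)$ with $m\in[n]$. For $i\in[n]$, define
$$\mathcal E_i=\big\{(j,x,m):m\le\#\{l\le i:w_l(j)=x\}\big\}.$$
These sets are nested, and $\mathcal E_i$ has $i$ slots in each selector.

**Keys.** Each slot $e$ has a key $\kappa(e)=(\kappa_1(e),\dots,\kappa_n(e))$, where $\kappa_i(e)$ lies in the same group as $w_{i+1}$. The keys are uniform subject to
$$\sum_{e\in\mathcal E_i}\kappa_i(e)=w_{i+1}\qquad\text{for all }i\in[n].\tag{5}$$

**Outputs.** Take a large prime $q$ and identify the possible keys with distinct elements of $\mathbb F_q$. For each slot $e=(j,x,m)$, independently draw a uniform polynomial $f_e$ of degree less than $m$ with $f_e(0)=\kappa(e)$. When the cell $(j,x)$ is selected, it draws a fresh uniform $u\in\mathbb F_q\setminus\{0\}$ and forms
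$$o=\big(u,f_{(j,x,1)}(u),\dots,f_{(j,x,n)}(u)\big).$$
It pays $\bar r\pm\iota(o)$, where the sign is fair and $\iota$ is a fixed injection into $(0,1/16]$. Once the polynomials are drawn, this is an ordinary MDP with rewards in $[0,1]$.

**Progress.** The slot $(j,x,m)$ is *exposed* once the cell $(j,x)$ has been selected $m$ times. The *level* $\ell$ is the largest $i$ such that all of $\mathcal E_i$ is exposed, or zero if there is none. A visit is a success if it raises the level. The vault opens when $\ell=n$, and the waste is $Y=V-\ell$.

**Lemma 3.** *If $n(b/W)^k\le\frac12$, this is an $(n,b)$-vault.*

*Proof.* The outputs hide all pointers beyond $w_{\ell+1}$. A waste of at most $b$ covers the next pointer with probability at most $(b/W)^k$. See Appendix A.3 for the details. ∎

**Theorem 1 (Purely Additive Penalties).** *Let $S\ge8$ and $H\ge65$. Under Assumption 1, for every $K\ge CA^{4H}D^7/\mu^3$,*
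$$\mathrm{Pen}_0(K)\ge cHA^{H-1}\mu.$$
*In particular, $\liminf_{K\to\infty}\mathrm{Pen}_0(K)\ge cHA^{H-1}\mathbb E[\tau]$. If only the rewards are delayed and $\tau\equiv d\ge1$, then $\mathrm{Pen}_0(K)\ge cH\sqrt{A^{H-1}d}$ for every $K\ge CA^{3H}d$.*

*Proof.* Use $k=H-1$ selectors of one step each, so that $W=A$. Take $b=1$ and $n=\lfloor A^{H-1}/2\rfloor$, so that Lemma 3 applies. Take $B=16$, which a single lane provides because $L\ge16$.

For the first claim, set $\Delta=\frac12$ and $p=\mu/(nD^3)$. Then $pD\le1/n$, $np\mu\le1$ and $N=\lfloor n^2D^2/32\rfloor$. In particular, $BN\ge n^2D^2/4\ge(\Delta n\mu)^2$, and (3) holds. The right side of (4) is at most $2^{14}n^4D^7/\mu^3$. Lemma 2 gives the bound, and letting $D\to\infty$ gives the limit.

For delayed rewards, take $D=\mu=d$ and $\rho=1$, so that $N=\lfloor nd/32\rfloor$. Set $p=1/(nd)$ and $\Delta=4\sqrt N/(nd)$. Then (3) holds, the right side of (4) is $O(n^3d)$, and $L\Delta n\mu=4L\sqrt N$. ∎

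Taking $S=8$, $A=2$, $\tau\equiv1$ and $K=\lceil C2^{4H}\rceil$ shows that no penalty polynomial in $S$, $A$, $H$, $\mathbb E[\tau]$ and $\log K$ is possible. We next allow a multiplicative factor.

**Theorem 2 (The Trade-off).** *Let $S\ge8$, $\alpha\ge CD/\mu$ and $\lambda=\lceil\log_2(2\alpha HSA)\rceil$. Suppose that $H\ge C\lambda\lceil\log_AS\rceil$. Under Assumption 1, for every $K\ge C\alpha^4HSA\mu^2/D$,*
$$\mathrm{Pen}_{1/\alpha}(K)\ge c\,\frac{\alpha H^2SA}{\lambda}\cdot\frac{\mu}{\sqrt D}.$$

*Proof.* Use $k=\lambda$ selectors of $h=\lfloor(H-1)/k\rfloor$ steps. For $C$ large, $32g\le h\le L$. Set
$$b=\Big\lfloor\frac{hSA}{64}\Big\rfloor\ge8,\qquad W=B=2b,\qquad p=\frac{1280}{\alpha\mu},\qquad n=\Big\lfloor\frac b{p\mu}\Big\rfloor.$$
The selectors offer enough choices for $W$ and $B$. The condition on $\alpha$ gives $pD\le\frac12$, and hence $n\ge2b$. Also $n2^{-k}\le\frac12$, so Lemma 3 applies.

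Up to absolute constants,
$$b\asymp\frac{HSA}{\lambda},\qquad n\asymp\alpha b,\qquad N\asymp bD\Big(\frac{\alpha\mu}{D}\Big)^2.$$
Thus $N\ge\max\{D,B\}$ for $C$ large. Set $\Delta=\frac12\wedge\frac{\sqrt{BN}}{n\mu}\asymp D^{-1/2}$, so that (3) holds.

The three terms in (4) have orders $b\alpha^4\mu^2/D$, $b\alpha^2\mu$ and $\alpha^2\mu$, and the first dominates. Since $1/\alpha=p\mu/1280$, Lemma 2 gives $\mathrm{Pen}_{1/\alpha}(K)\geq cH\alpha b\mu/\sqrt D$. ∎

For constant, geometric, Poisson and uniform delays with mean $d\ge1$, choosing $D=\lceil d\rceil$ gives $\mu/\sqrt D\asymp\sqrt d$.

**Corollary 1.** *Let $S\ge8$, $\tau\equiv d\geq1$, $K\ge CHSAd$ and $H\ge C\lceil\log_AS\rceil\log K$. Then*
$$\mathrm{Pen}_0(K)\ge c\,\frac{H^{7/4}(SA)^{3/4}(dK)^{1/4}}{\log K}.$$

*Proof.* Apply Theorem 2 with $D=d$ and with $\alpha$ a small constant multiple of $(K/(HSAd))^{1/4}$. Then use $\mathrm{Pen}_0\ge\mathrm{Pen}_{1/\alpha}$. ∎

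### 4.2 Known Rewards

When rewards are known, the outputs must be carried by transitions. We use one selector of $L$ steps with $2n$ cells $(i,x)\in[n]\times\{0,1\}$. Each cell has an independent uniform label
$$\big(\beta(i,x),\kappa(i,x)\big)\in\{0,1\}\times\mathbb Z_B^2.$$
Selecting a cell leads to an exit state that displays its label.

The route is $w_1=0$ and $w_{i+1}=\beta(i,w_i)$ for $i<n$. The secret is $\theta=\sum_{i=1}^n\kappa(i,w_i)$. The vault opens when all the route cells $(i,w_i)$ have been selected. The waste $Y$ counts the visits that are not first selections of route cells. The $i$-th visit is a success if it selects $(i,w_i)$ and all earlier visits were successes.

**Lemma 4.** *This is an $(n,1)$-vault.*

*Proof.* Following the route proves (a). While the vault is closed, one uniform summand of $\theta$ is unseen, which proves (b). After $i$ successes, $w_{i+1}$ is a fair bit that appears only in the $i$-th output, which proves (c).

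For (d), suppose that the first miss is the $i$-th visit and selects $(j,x)$. If $j\le i$, the cell is a repeat or lies off the route, so $Y\ge1$. If $j>i$, then $w_j$ is still uniform, and the cell lies off the route with probability $\frac12$. Hence $\mathbb P(Y\ge1)\ge\frac12\mathbb P(Z\ge1)$. ∎

**Theorem 3 (Known Rewards).** *Let $S\ge2^{11}$ and $H\ge C\lceil\log_AS\rceil$, and restrict to MDPs with a known deterministic reward function. Under Assumption 1, for every $K\ge C(HSA)^4D^7/\mu^3$,*
$$\mathrm{Pen}_0(K)\ge cH^2SA\,\mu.$$
*In particular, $\liminf_{K\to\infty}\mathrm{Pen}_0(K)\ge cH^2SA\,\mathbb E[\tau]$.*

*Proof.* Take $B=16$ and $n=\lfloor LSA/64\rfloor\ge32$. The vault needs $512$ exit states, so the environment uses at most $2\lfloor S/4\rfloor+515\le S$ states per step. Set $\Delta=\frac12$ and $p=\mu/(nD^3)$. Conditions (3) and (4) follow exactly as in Theorem 1, and Lemma 2 gives the result. ∎

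### 4.3 Discussion

Table 1 compares our results with earlier upper bounds.

| Rewards | What is delayed | Factor | Upper bound on the penalty | Lower bound |
|---|---|---|---|---|
| Stochastic | Everything | $1$ | $HA^{HS}d$, by (2) | $HA^{H-1}d$ |
| Stochastic | Everything | $1+1/\alpha$ | $\alpha H^2SAd$ † | $\alpha H^2SA\sqrt d$ |
| Stochastic | Rewards | $1$ | $HSAd$, for UCRL2 † | $H\sqrt{A^{H-1}d}$ |
| Known | Everything | $1$ | $HA^{HS}d$, by (2) | $H^2SAd$ |

*Table 1: Penalties for a constant delay $d$, with constants and logarithms omitted. Entries marked † are from Howson et al. (2021) and concern optimistic base algorithms only.*

Our lower bounds are not caused by black-box access. In each case there is a finite family of MDPs on which one immediate-feedback algorithm has regret at most some $\hat{\mathfrak R}$. Every delayed learner, even one that knows the family, exceeds $(1+\eta)\hat{\mathfrak R}$ by the stated amount on average over the family. The same gaps therefore separate the minimax regrets of that family, with and without delay.

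The results do not contradict (1) or the bounds of Yang et al. (2023). Those bounds concern special base algorithms, and (1) also suppresses constant and logarithmic factors. Our base algorithms are not optimistic and use many batches. What we show is that, for arbitrary base algorithms and bounded delays, a guarantee with the exact factor $1+1/\alpha$ cannot improve on the dependence of (1) on $\alpha$, $H$, $S$ or $A$ by more than a logarithm.

## 5 Conclusion

In bandits, the cost of delay is additive and linear in the number of arms for every base algorithm. In episodic RL with stochastic rewards, a meta-algorithm must accept either a multiplicative loss or an additive term that is exponential in the horizon.

Two questions remain open. First, Theorems 1 and 2 use reward distributions with very large finite supports, and we do not know whether the exponential bound persists for known or Bernoulli rewards. Second, Theorem 2 scales with $\sqrt d$ where (1) scales with $d$, and we have not proved a matching upper bound for arbitrary base algorithms.

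## A Missing Proofs

### A.1 Proof of Lemma 1

Let $\mathbb P_a$ be the law of the interaction when arm $a$ is best, and $\mathbb P_\varnothing$ its law when all means equal $\frac12$. Let $\Lambda_a$ count the pulls of arm $a$. The squared Hellinger distance is at most the relative entropy, so
$$\int\big(\sqrt{d\mathbb P_a}-\sqrt{d\mathbb P_\varnothing}\big)^2\le\mathrm{KL}(\mathbb P_\varnothing,\mathbb P_a)\le3\gamma^2\,\mathbb E_\varnothing[\Lambda_a].$$
For a random variable $\xi\in[0,N]$, the triangle inequality in $L^2$ gives
$$\mathbb E_a[\xi]\le2\mathbb E_\varnothing[\xi]+6N\gamma^2\,\mathbb E_\varnothing[\Lambda_a]\le2\mathbb E_\varnothing[\xi]+\tfrac B{16}\mathbb E_\varnothing[\Lambda_a].$$
The same inequality holds with $\mathbb E_a[\xi]$ and $\mathbb E_\varnothing[\xi]$ exchanged.

Take $\xi=\Lambda_a$ in the first inequality and average over $a$. The expected number of optimal pulls is then at most $(\frac2B+\frac1{16})\mathbb E_\varnothing[\Lambda]\le\frac3{16}\mathbb E_\varnothing[\Lambda]$. Taking $\xi=\Lambda$ in the second inequality and averaging gives $\mathbb E_\varnothing[\Lambda]\le\frac{32}{15}\mathbb E[\Lambda]$. The expected number of optimal pulls is therefore at most $\frac25\mathbb E[\Lambda]$. ∎

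### A.2 Proof of Lemma 2

Set
$$\gamma=\tfrac1{10}\sqrt{B/N},\qquad\epsilon=\tfrac1{10}\sqrt{B/K},\qquad R=\frac{L\Delta n}p,\qquad G=L\Delta n\mu=Rp\mu.$$
We have $K\ge n/p\ge N\ge B$, so $\gamma,\epsilon\le\frac1{10}$. We also have $G\le R/2$.

**The base algorithm.** Base probes until it has made $n$ visits, following the strategy in (a), and then plays the arms $\theta$. We make the failure probability at most $G/(640KH)$. On every realisation of the vault,
$$\mathfrak R_K(\mathrm{Base},M)\le R+G/640\le2R.\tag{6}$$

Now fix a delayed learner and draw the vault at random. A learner facing delays $\tau\wedge D$ can simulate delays $\tau$ by holding reports back. We may therefore assume that $\tau\le D$ and $\mathbb E[\tau]=\mu$.

**Step 1: separating the vault from the bandits.** We count regret only up to and including the opening episode. The likelihood of the history before that episode is a product of three terms. These are the likelihood of the vault outputs, the likelihood of the bandit outcomes, and a factor free of $(w,\theta)$. By (b), the first term does not depend on $\theta$.

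The joint law of $w$, the best arms and the history up to the opening selection is therefore unchanged if the best arms are drawn independently of the vault. We work in this modified experiment. The bandit outcomes are now external randomness for the vault, so (c) and (d) apply. Likewise, everything other than a given bandit is external randomness for that bandit, so Lemma 1 applies.

**Step 2: decomposing the regret.** Let $U$ be the number of plays before the vault opens or the episodes run out. The expected number of probes in this period is $\mathbb E[V]/p$. Apply Lemma 1 to the first $U\wedge N$ pulls of the first bandit, and to all $U\le K$ pulls of the second. The average regret $\bar{\mathfrak R}$ satisfies
$$\bar{\mathfrak R}\ge\mathbb E\Big[\frac RnV+\frac{L\epsilon}2U\Big]+\frac{L\gamma}2\mathbb E[U\wedge N].$$

Let $F$ be the event that the vault stays closed. Let $F'$ be the event that at least $\lceil K/2\rceil$ probes are made and the first $\lceil K/2\rceil$ of them contain fewer than $3n$ visits. Since $pK\ge12n$, Chebyshev's inequality gives $\mathbb P(F')\le8/(pK)$. We claim that, outside $F'$,
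$$\frac RnV+\frac{L\epsilon}2U\ge R+\frac Rn(Y\wedge b)+R\,\mathbf 1_F.$$

If the vault opens, the claim follows from $V=n+Y$. If it stays closed, then either $V\ge3n$ or $U\ge K/2$. In the second case, (4) gives $L\epsilon U/2\ge L\sqrt{BK}/40\ge3R$. In both cases the left side is at least $3R$, and the right side never exceeds $3R$.

On $F'$ we lose at most $3R$, and $24R/(pK)\le G/640$ by (4). Using (d), we obtain
$$\bar{\mathfrak R}\ge R-\frac G{640}+\underbrace{R\,\mathbb P(F)+\frac R{2n}\mathbb E[Z\wedge b]+\frac{L\gamma}2\mathbb E[U\wedge N]}_{\Xi}.\tag{7}$$
We will show that $\Xi\ge G/160$.

**Step 3: three immediate cases.**

- If $\mathbb P(F)\ge\frac18$, then $\Xi\ge R/8\ge G/4$.
- If $\mathbb P(Z\ge b)\ge\frac18$, then $\Xi\ge Rb/(16n)\ge G/16$, by (3).
- If $\mathbb P(U\ge N)\ge\frac18$, then $\Xi\ge L\sqrt{BN}/160\ge G/160$, by (3).

We may therefore assume that, with probability at least $\frac58$, the vault opens with $Z<b$ and $U<N$.

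**Step 4: counting blind episodes.** Call a success *marked* if it is among the first $n-1$ visits, occurs by episode $K-D$, and is preceded by fewer than $b$ misses and fewer than $N$ plays. The vault is still closed after a marked success. Let $J$ be the number of marked successes.

On the event at the end of Step 3, the first $n-1$ visits include at least $n-b\ge n/2$ successes. The last $D$ episodes contain at most $pD\le\frac12$ visits in expectation. Hence
$$\mathbb E[J]\ge\frac{5n}{16}-\frac12\ge\frac n4.$$

Call an episode *blind* if the most recent earlier visit is a marked success whose report is not yet available. Whether episode $t$ is a marked success is independent of $\tau_t$. Given the past and $\tau_t$, the next $D$ episodes contain no visit with probability at least $1-pD\ge\frac12$. In that case, exactly $\tau_t$ of them are blind. It follows that
$$\mathbb E[\#\text{blind episodes}]\ge\tfrac12\mu\,\mathbb E[J]\ge\frac{n\mu}8.$$

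Every blind play is among the first $N+D$ plays. The learner's own information determines whether the current episode is one of these plays. For the episode to be blind, one of at most $D$ unreported episodes must have been a visit. The coins that decide entry to the vault in unreported episodes are independent of the learner's information. The conditional probability of being blind is therefore at most $pD$. If only rewards are delayed, we bound this probability by one. In both models,
$$\mathbb E[\#\text{blind plays}]\le\rho(N+D)\le2\rho N\le\frac{n\mu}{16}.$$

There are thus at least $n\mu/16$ blind probes in expectation, and at least $pn\mu/16$ blind visits. By (c), at least half of these are misses in expectation. Each blind miss is preceded by fewer than $b$ misses, so there are at most $Z\wedge b$ of them. Hence $\mathbb E[Z\wedge b]\ge pn\mu/32$, and $\Xi\ge G/64$.

**Step 5: conclusion.** In every case, (7) gives $\bar{\mathfrak R}\ge R+3G/640$. Some realisation of the vault has at least this regret. Comparing with (6), for $\eta\le p\mu/1280$,
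$$\mathrm{Pen}_\eta(K)\ge\frac{2G}{640}-2\eta R\ge\frac G{640}.\qquad∎$$

### A.3 Proof of Lemma 3

The set $\mathcal E_\ell$ has $\ell$ slots in each selector, and $V$ visits expose at most $V$ slots in each selector. Hence $Y=V-\ell\ge0$, and the vault cannot open before the $n$-th visit.

**Property (a).** Select $w_i$ on the $i$-th visit, which exposes $\mathcal E_i$. With probability at least $1-kn^2/(q-1)$, no cell repeats an evaluation point. Interpolation then recovers all exposed keys, and (5) gives $w_{i+1}$. The failure probability tends to zero as $q$ grows.

**Property (b).** Fix the number of selections of each cell. For a slot $e=(j,x,m)$, the values of $f_e$ at fewer than $m$ distinct nonzero points are uniform, whatever $\kappa(e)$ is. The law of the outputs therefore depends only on the exposed keys.

Given $(w,\theta)$, the families $(\kappa_i(e))_e$ are independent for different $i$. If $i>\ell$, some slot of $\mathcal E_i$ is unexposed, so the exposed members of the $i$-th family are independent and uniform. If $i\le\ell$, their law is determined by $w_1,\dots,w_{i+1}$. The law of the outputs thus depends only on $w_1,\dots,w_{\ell+1}$, and these pointers also determine that the level equals $\ell$. Taking $\ell<n$ proves (b).

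Under an adaptive rule, the likelihood of a history is this law multiplied by factors free of $(w,\theta)$. This gives the first of two facts.

> **(P)** Given the history and $w_1,\dots,w_{\ell+1}$, the pointers $w_{\ell+2},\dots,w_n$ are independent and uniform.

If $v$ visits expose $\mathcal E_i$, then in each selector at most $v-i$ cells have been selected more often than $\mathcal E_i$ requires. This gives the second fact.

> **(Q)** For $i<n$, if $v$ visits expose $\mathcal E_i$, then they also expose $\mathcal E_{i+1}$ for at most $(v-i)^k$ of the $W^k$ values of $w_{i+1}$.

**Property (c).** Suppose that $v\le n-2$ visits precede the success and leave the level at $\ell$. The waste increases only at misses, so $v-\ell\le b-1$.

Condition on the history before the success, on $w_1,\dots,w_{\ell+1}$, and on the cells selected in the success and in the next visit. This determines that the first of these two visits is a success. Neither selection uses the outputs of the success, so $w_{\ell+2}$ is uniform by (P).

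The next visit can be a success only if the $v+2$ visits expose $\mathcal E_{\ell+2}$. By (Q) with $i=\ell+1$, this has probability at most
$$\Big(\frac{v+1-\ell}W\Big)^k\le\Big(\frac bW\Big)^k\le\frac12.$$

**Property (d).** For $1\le i<n$, say that pointer $i+1$ is *skipped* if $\mathcal E_i$ and $\mathcal E_{i+1}$ become exposed at the same visit. If this is the $v$-th visit, the skip lowers the waste from $v-i$ to $v-i-1$. The waste starts at zero, rises by one at each miss, and falls by one at each skip.

Let $Q$ count the skips with $v-i\le b$. If the waste never exceeds $b$, then $Y=Z-Q$. Otherwise, descending to its final value requires $Q\ge b-Y$. In both cases,
$$Y\wedge b\ge(Z\wedge b)-Q.$$

Fix $i$ and consider the visit at which $\mathcal E_i$ becomes exposed. Condition on the earlier history, on the cells selected in this visit, and on $w_1,\dots,w_i$. The previous level is less than $i$, so $w_{i+1}$ is uniform by (P). A skip requires $v-i\ge1$. This is determined by the conditioning, and it implies that a miss has already occurred.

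By (Q), pointer $i+1$ therefore contributes to $Q$ with probability at most $(b/W)^k\,\mathbb P(Z\ge1)$. Summing over $i$ gives
$$\mathbb E[Q]\le n\Big(\frac bW\Big)^k\mathbb P(Z\ge1)\le\frac12\mathbb E[Z\wedge b],$$
which proves (d). ∎
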